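\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[a4paper]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{$\Box$\end{trivlist}}

\def\CM{{\mathcal M}}
\def\CN{{\mathcal N}}
\def\CG{{\mathcal G}}
\DeclareMathOperator{\Pf}{Pf}

\title{On the Tractability Boundary of Minimum-Power OFDMA Allocation with Quantized Channel Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-power channel allocation in orthogonal frequency-division multiple access (OFDMA) with the logarithmic rate function is NP-hard, even for a uniform rate target. It is tractable if the channels form a constant number of equal-gain groups that are common to all users. We determine what remains of this tractability when the gains take few values but each user groups the channels in its own way. For every fixed finite set of gain levels and every fixed uniform rate target $R$, we settle the complexity of the problem. With two levels of ratio $\gamma$, the optimum can be computed with polynomially many arithmetic operations if $R\le 3\log_2\gamma$. For every larger $R$, the problem is NP-hard to approximate within some constant factor. With three or more levels, the same hardness holds whatever the levels and the rate. We then let each user have its own two levels and its own rate target. If each user satisfies the above inequality, we give a randomized fully polynomial-time approximation scheme in the same arithmetic model. The constant $3$ cannot be increased in this result either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
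\end{abstract}

\section{Introduction}
\label{sec:introduction}

An OFDMA transmitter divides $N$ channels among $M$ users and sets the power on each channel. In minimum-power channel allocation (MPCA), every user has a rate target, and the total power is to be as small as possible. The transmitter often knows the channel gains only in quantized form, see, e.g., \cite{MaGiRa09}. We ask how coarse the gains must be for the optimum to be efficiently computable.

The question arises from two results of Yuan, Joung, Ho, and Sun \cite{YuJoHoSu13}. The first is that MPCA is NP-hard for the logarithmic rate function and a uniform rate target. The reduction uses four gain values, three of which tend to zero as the instance grows. The second is that $K$-MPCA is solvable in $O(MN^{2K})$ time. In this class the channels are partitioned into $K$ groups, and no user distinguishes between two channels of a group. Thus each user sees at most $K$ gain values, and in addition all users agree on the partition. It is natural to ask how far the hardness result can be strengthened, and whether the algorithmic result survives without the agreement.

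Subsequent work has given other hardness proofs. Liu and Dai \cite{LiDa14} prove strong NP-hardness of the problem with power budgets for every ratio $N/M>1$. They reduce from three-dimensional matching, with one particular choice of fixed gains and rate. Liu \cite{Li14} gives a short reduction from 3-partition in which the gains encode the input numbers. To our knowledge, the case of two gain values has not been settled in either direction. Our contributions are the following.

\begin{itemize}
\item We fix a finite set of gain levels and a uniform rate target $R$. We prove that MPCA is NP-hard to approximate within some constant factor if there are two levels of ratio $\gamma$ with $R>3\log_2\gamma$, and also if there are three or more levels. The factor depends on the levels and on $R$. In particular, $2$-MPCA becomes hard once the partition may depend on the user.

\item We prove that all the remaining cases are polynomial-time solvable, with unit-cost arithmetic as in \cite{YuJoHoSu13}. Hence the boundary for two levels is exactly $R=3\log_2\gamma$, which is a separation of the levels by about 1~dB per bit of the rate target.

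\item We show that the boundary does not come from the symmetry between users. If user $m$ has its own two levels of ratio $\gamma_m$ and a rate target $R_m\le 3\log_2\gamma_m$, then MPCA has a randomized fully polynomial-time approximation scheme.
\end{itemize}

The closest results of this kind are in fair division. Akrami et al.\ \cite{Ak22} show that Nash social welfare with item values $1$ and $p/q>1$, in lowest terms, can be maximized in polynomial time for $q\le2$, and that the problem is NP-hard for $q\ge3$. Vu et al.\ \cite{Vu26} obtain a similar boundary for max-min allocation. We follow the general plan of \cite{Ak22}: balance the high-value items, correct the result by non-bipartite matching, and prove hardness from exact cover. Their theorems do not apply to MPCA, because the power of a user is not in general a function of an additive value of its channels. The boundary also has a different form, being an inequality with no divisibility condition. It comes from two properties of water-filling, Lemmas~\ref{lem:exchange} and~\ref{lem:gap}.

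Section~\ref{sec:system} gives the model. Section~\ref{sec:hard} presents the hardness results, and Section~\ref{sec:tractable} the exact algorithm. Non-uniform users are treated in Section~\ref{sec:nonuniform}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model}
\label{sec:system}

We use the formulation of MPCA from \cite{YuJoHoSu13}.

\begin{description}
\item[Input:] Users $\CM=\{1,\dots,M\}$, channels $\CN=\{1,\dots,N\}$ with $M\le N$, gains $g_{mn}>0$, and rate targets $R_m>0$.
\item[Output:] Disjoint sets $\CN_1,\dots,\CN_M\subseteq\CN$ and powers $P_{mn}\ge0$ of minimum sum, such that $\sum_{n\in\CN_m}\log_2(1+g_{mn}P_{mn})\ge R_m$ for all $m\in\CM$.
\end{description}

For a finite set $\CG$ of positive numbers and $R>0$, let MPCA$(\CG,R)$ be the restriction to instances with all $g_{mn}\in\CG$ and all $R_m=R$. Both $\CG$ and $R$ are fixed, so an instance is a table of level indices.

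Consider a user with rate target $R$ and two gain levels of ratio $\gamma>1$. We call its channels \emph{strong} or \emph{weak} according to their level, and define its \emph{normalized rate}
\[
\rho=R/\log_2\gamma .
\]
Let $p(x,y)$ be its minimum power with $x$ strong and $y$ weak channels, where $p(0,0)=\infty$. Scaling the gains only scales $p$, so we write the formulas for the levels $1$ and $\gamma$.

If $x\ge\rho$, water-filling over the strong channels alone gives the water level $\gamma^{\rho/x-1}\le1$. The weak channels then carry no power, that is,
\begin{equation}\label{eq:sat}
p(x,y)=p(x,0)\qquad\text{if }x\ge\rho .
\end{equation}
If $x\le\rho$ or $y=0$, the water level over $n=x+y\ge1$ channels is $\gamma^{(\rho-x)/n}$, and
\begin{equation}\label{eq:wf}
p(x,y)=h(\rho-x,n)-n+(1-1/\gamma)\,x,\qquad h(u,n)=n\gamma^{u/n}.
\end{equation}
The function $h$ is convex and positively homogeneous on $n>0$, and hence subadditive.

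By Lagrangian duality,
\[
p(x,y)=\sup_{\lambda>0}\{\lambda R\ln2-x\varphi_\gamma(\lambda)-y\varphi_1(\lambda)\},
\]
where $\varphi_g(\lambda)=\max_{P\ge0}\{\lambda\ln(1+gP)-P\}\ge0$. Therefore $p$ is convex and non-increasing in each argument. Together with \eqref{eq:sat}, this gives
\begin{equation}\label{eq:marginal}
p(x,y)-p(x+1,y)\ \ge\ p(j,0)-p(j+1,0)\qquad\text{if }j\ge\max\{x,\rho\}.
\end{equation}

As in \cite{YuJoHoSu13}, running times of algorithms count the evaluation of a single-user power, and arithmetic and comparisons on such values, at unit cost. The hardness results are in the ordinary Turing model.

\section{Tractability with Quantized Gains: Hardness Results}
\label{sec:hard}

We call a problem \emph{hard to approximate} if, for some constant $\varepsilon>0$, approximating its optimum within the factor $1+\varepsilon$ is NP-hard. We do not try to optimize the constants.

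Since $p$ is convex, one may expect that identical users should share the strong channels as evenly as possible. This is true if channels are divisible. With whole channels, however, the water levels of the users cannot in general be equalized, and an uneven division may have the smaller rounding loss. We show that this effect can encode exact cover as soon as $\rho>3$.

\begin{theorem}\label{theo:two}
Let $\CG$ consist of two levels of ratio $\gamma>1$, and let $R>3\log_2\gamma$. Then MPCA$(\CG,R)$ is hard to approximate.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:appa}. Each user stands for a triple, whose three elements are its strong channels. We add a suitable number of channels that are weak for everybody. This number is chosen so that users with zero or three strong channels have a smaller rounding loss than users with one or two.
\end{proof}

\begin{corollary}\label{cor:partition}
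If the partition into groups may depend on the user, then $2$-MPCA is hard to approximate. This holds for every fixed uniform rate target, and with two gain levels arbitrarily close to each other.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo:two} with any $\gamma$ such that $1<\gamma<2^{R/3}$.
\end{proof}

With a third level, no condition on the rate is needed.

\begin{theorem}\label{theo:three}
If $|\CG|\ge3$, then MPCA$(\CG,R)$ is hard to approximate for every $R>0$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:appb}. We borrow from \cite{YuJoHoSu13} the device of two literal users competing for one super-channel. Each user also gets a large constant number of private channels of the middle level. The lowest level is then useless, and an additional middle-level channel has one of two nearly constant values, depending on who holds the super-channel.
\end{proof}

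\section{A Tractable Problem Class}
\label{sec:tractable}

We turn to two levels with $\rho\le3$. The first lemma says that rounding can never favor an uneven division in which the richer user has at least $\rho$ strong channels.

\begin{lemma}\label{lem:exchange}
Let $a,b,y$ be non-negative integers with $a\ge\rho$, $b\le a-2$, and $b+y\ge1$. There are non-negative integers $y',y''$ with $y'+y''=y$ such that
\[
p(a-1,y')+p(b+1,y'')\ \le\ p(a,0)+p(b,y).
\]
\end{lemma}
\begin{proof}
If $a-1\ge\rho$, take $y'=0$ and $y''=y$, and apply \eqref{eq:marginal} with $x=b$ and $j=a-1$.

Otherwise $a-1<\rho\le a$. Put $n=b+y$, $u=\rho-b>1$, and $u'=\rho-a+1\in(0,1]$. We claim that there are integers $n',n''$ with $n'+n''=n+a$ and
\[
n'\ge\max\Big\{a-1,\Big\lceil\frac{u'n}{u}\Big\rceil\Big\},\qquad
n''\ge\max\Big\{b+1,\Big\lceil\frac{(u-1)n}{u}\Big\rceil\Big\}.
\]
Each ceiling is at most $n$, and the two ceilings sum to at most $n+1$ because $u'+u-1\le u$. Each of $a-1$ and $b+1$ is at most $a-1$, and their sum is $a+b\le a+n$. So the two maxima sum to at most $n+a$ in all four cases, which proves the claim.

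Consider the vectors
\[
v=(\rho-a,a),\quad w=(u,n),\quad v'=(u',n'),\quad w'=(u-1,n'').
\]
They satisfy $v'+w'=v+w$. The ratio of the first coordinate to the second is at most $0$ for $v$, equals $u/n$ for $w$, and lies in $(0,u/n]$ for $v'$ and $w'$. Hence $v$ and $w$ are linearly independent, and $v'$ and $w'$ lie in the cone that they span. It follows that $v'=c_1v+c_2w$ and $w'=(1-c_1)v+(1-c_2)w$ with $c_1,c_2\in[0,1]$. Subadditivity and homogeneity give $h(v')+h(w')\le h(v)+h(w)$.

Set $y'=n'-a+1$ and $y''=n''-b-1$. Since $b+1\le a-1<\rho$, formula \eqref{eq:wf} applies to all four terms in the statement. Its linear parts cancel, and the inequality follows.
\end{proof}

A \emph{semi-matching} gives each channel that is strong for some user to one such user. Its \emph{load vector} $z$ lists the numbers of channels that the users receive. For identical users, define
\begin{equation}\label{eq:V}
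V(z)=\min\Big\{\sum_m p(x_m,y_m):\ x_m\le z_m\text{ for all }m,\ \sum_m(x_m+y_m)\le N\Big\},
\end{equation}
where $x_m$ and $y_m$ are non-negative integers.

The optimum of MPCA is the minimum of $V(z)$ over all semi-matchings. Indeed, the strong part of any allocation extends to a semi-matching. Conversely, given a solution of \eqref{eq:V}, we give user $m$ exactly $x_m$ of its $z_m$ channels, and afterwards any $y_m$ of the channels left over. Each of the latter has at least the weak gain.

If user $m$ gets $n$ channels in \eqref{eq:V}, the best choice is $x_m=\min\{z_m,n\}$. So only the numbers of channels have to be decided, and the dynamic program for $1$-MPCA in \cite{YuJoHoSu13} computes $V(z)$ in $O(MN^2)$ time.

The function $V$ is symmetric in its arguments. Moreover, with $e_i$ denoting a unit vector,
\begin{equation}\label{eq:transfer}
V(z-e_i+e_j)\le V(z)\qquad\text{if }z_i\ge\rho\text{ and }z_i\ge z_j+2 .
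\end{equation}
To see this, take an optimal solution of \eqref{eq:V}. If $x_i<z_i$, it remains feasible. Otherwise apply \eqref{eq:sat} and Lemma~\ref{lem:exchange} with $a=x_i$, $b=x_j$, and $y=y_j$.

In a semi-matching, user $i$ is \emph{reachable} from user $j$ if there are distinct users $j=m_0,\dots,m_r=i$, $r\ge0$, such that each $m_l$ with $l\ge1$ holds a channel that is strong for $m_{l-1}$. Passing these channels along the sequence changes the load vector to $z-e_i+e_j$. Write $S_k(z)=\sum_m\min\{z_m,k\}$, and let $C(T)$ be the set of channels that are strong for some user in $T\subseteq\CM$. The next lemma is a standard fact on semi-matchings, cf.\ \cite{HaLaLoTa06}.

\begin{lemma}\label{lem:reach}
In a semi-matching, let $T$ be the set of users reachable from users of load less than $k$. If all users in $T$ have load at most $k$, the semi-matching maximizes $S_k$. In this case, every maximizer of $S_k$ gives all of $C(T)$ to $T$, with loads at most $k$ in $T$ and at least $k$ outside $T$.
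\end{lemma}
\begin{proof}
Every semi-matching has $S_k\le|C(T)|+k(M-|T|)$, and equality holds exactly under the conditions in the last sentence of the lemma. The given semi-matching meets these conditions, because the holder of a channel in $C(T)$ is itself in $T$.
\end{proof}

\begin{theorem}\label{theo:exact}
MPCA is solvable in polynomial time if all gains belong to two common levels of ratio $\gamma>1$ and all users have the same rate target $R\le3\log_2\gamma$.
\end{theorem}
\begin{proof}
We construct at most $M+1$ candidate semi-matchings, and return the one with the least value of $V$.

Start from any semi-matching. As long as some user $i$ is reachable from a user $j$ with $z_i\ge z_j+2$, pass channels from $i$ to $j$. Each step decreases the integer $\sum_mz_m^2\le N^2$. The process therefore ends in polynomial time, with a \emph{balanced} semi-matching of load vector $z^\circ$. By Lemma~\ref{lem:reach}, $z^\circ$ maximizes $S_k$ for every $k\ge1$. Let $T$ be the set in that lemma for $k=2$.

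Form a graph $H$ whose vertices are the channels in $C(T)$ and two \emph{slots} for each user in $T$. The two slots of a user are adjacent to each other and to all strong channels of that user. Call a matching in $H$ \emph{proper} if it covers $C(T)$ and at least one slot of each user. A proper matching assigns $C(T)$ to $T$ with loads at most two, and every such assignment arises in this way. It contains the edge between the slots of a user exactly when that user has load zero. Thus its size is $|C(T)|$ plus the number of users of load zero.

The balanced semi-matching gives a proper matching. Augment it along one path at a time, by Edmonds' algorithm \cite{Ed65}, until it is a maximum matching of $H$. Covered vertices stay covered. Hence all these matchings are proper, and each augmentation raises the number of users of load zero by exactly one. Each of the matchings, including the first, yields a candidate when we keep the balanced assignment outside $T$. The load vector $z$ of any candidate satisfies
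\begin{equation}\label{eq:candidate}
S_k(z)=|C(T)|+\sum_{m\notin T}\min\{z^\circ_m,k\}=S_k(z^\circ)\qquad\text{for all }k\ge2 .
\end{equation}

To prove optimality, choose among the semi-matchings minimizing $V$ one with the least sum of squared loads, and let $z^*$ be its load vector. Let $k\ge2$. A user of load more than $k$ has load at least $3\ge\rho$. By \eqref{eq:transfer} and the choice of $z^*$, it is not reachable from a user of load less than $k$. Lemma~\ref{lem:reach} now gives $S_k(z^*)=S_k(z^\circ)$ for all $k\ge2$.

By the last sentence of Lemma~\ref{lem:reach} for $k=2$, this optimal semi-matching defines a proper matching of $H$, and all its users of load zero are in $T$. Their number is therefore at most that of the last candidate. It is at least that of the first candidate, since $z^\circ$ maximizes $S_1$. So some candidate $z$ has $S_1(z)=S_1(z^*)$, and by \eqref{eq:candidate} it has $S_k(z)=S_k(z^*)$ for all $k$. As $S_k-S_{k-1}$ counts the users of load at least $k$, the vector $z$ is a permutation of $z^*$. Hence $V(z)=V(z^*)$.
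\end{proof}

\begin{corollary}\label{cor:dichotomy}
MPCA$(\CG,R)$ is solvable in polynomial time if $|\CG|=1$, or if $\CG$ has two levels of ratio $\gamma>1$ and $R\le3\log_2\gamma$. In every other case it is hard to approximate.
\end{corollary}
\begin{proof}
The case $|\CG|=1$ belongs to $1$-MPCA. The other cases are Theorems~\ref{theo:two}, \ref{theo:three}, and~\ref{theo:exact}.
\end{proof}

\begin{remark}
The candidates are constructed without any reference to $\gamma$ or $R$, and real numbers enter only in evaluating $V$. For fixed rational levels and rate, we may round the values of $p$ in that step. A Turing machine thus finds an allocation within the factor $1+2^{-\ell}$ of the optimum in time polynomial in $N$ and $\ell$.
\end{remark}

\begin{remark}
For $\rho\le2$, the optimality argument also covers $k=1$, so the balanced semi-matching is already optimal. For every $\rho$ with $2<\rho\le3$, Appendix~\ref{sec:appa} with $k=2$ reduces perfect matching in an arbitrary graph to MPCA. Non-bipartite matching is therefore inherent in this range.
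\end{remark}

\section{Tractability with Non-Uniform Users}
\label{sec:nonuniform}

Users normally differ in path loss and in demand. We now let user $m$ have its own two levels $g_m$ and $\gamma_mg_m$, with $\gamma_m>1$, and its own rate target. All these numbers are part of the input. This is $2$-MPCA with user-dependent partitions. The function $V$ is no longer symmetric, so the proof of Theorem~\ref{theo:exact} does not apply. The boundary for approximation is nevertheless the same.

\begin{theorem}\label{theo:scheme}
Suppose that the gains of each user $m$ belong to two levels of ratio $\gamma_m>1$, and that $R_m\le3\log_2\gamma_m$. There is a randomized algorithm that, given $0<\varepsilon\le1$, runs in time polynomial in $N$ and $1/\varepsilon$, and with probability at least $2/3$ returns a feasible allocation of power at most $1+\varepsilon$ times the optimum.
\end{theorem}
\begin{proof}
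The proof is in Appendix~\ref{sec:appc}. We encode allocations as terms of a Pfaffian whose exponents record the number of channels and the rounded power. The first three strong channels of a user are handled by a $4\times4$ block built from Lemma~\ref{lem:exchange}, and the further ones by \eqref{eq:marginal}.
\end{proof}

\begin{remark}
If $3$ is replaced by any larger constant, the class contains a problem covered by Theorem~\ref{theo:two}. It then has no randomized polynomial-time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

We have classified MPCA with the logarithmic rate function for all fixed finite gain sets and fixed uniform rate targets. The hardness result of \cite{YuJoHoSu13} extends to any three gain levels, and to two levels whenever $R>3\log_2\gamma$. The remaining cases are tractable. Thus the common partition in $K$-MPCA is essential already for $K=2$, but it can be dropped when the two levels are far enough apart. For non-uniform users below the boundary we have obtained a randomized approximation scheme. We leave open whether that case admits an exact polynomial-time algorithm.

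\appendix

\section{Proof of Theorem \ref{theo:two}}
\label{sec:appa}

We scale the levels to $1$ and $\gamma$, and treat $k\in\{2,3\}$ under the assumption $\rho>k$. The theorem uses $k=3$.

\begin{lemma}\label{lem:gap}
Let $k\in\{2,3\}$ and $\rho>k$. There is a price $\pi>0$ such that the function $c(x)=\min_{y}\{p(x,y)+\pi(x+y)\}$, with $y$ ranging over the non-negative integers, satisfies $c(k)<c(0)$ and
\[
c(x)>\Big(1-\frac xk\Big)c(0)+\frac xk\,c(k)\qquad\text{for }x=1,\dots,k-1 .
\]
\end{lemma}
\begin{proof}
Let $\delta=\ln\gamma$. For $t>0$, put $\lambda=\gamma^{1/t}$ and $\pi=1-\lambda(1-\delta/t)$. Then $\pi>0$, because $e^s(1-s)<1$ for $s>0$. For $u>0$, define
\[
D(u,n)=n\Big[\gamma^{u/n}-\lambda-\delta\lambda\Big(\frac un-\frac1t\Big)\Big].
\]
For $0\le x\le k$, let $d_t(x)$ be the minimum of $D(\rho-x,n)$ over the integers $n\ge\max\{x,1\}$. Since $x<\rho$, formula \eqref{eq:wf} gives
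\begin{equation}\label{eq:c}
c(x)=\delta\lambda\rho-(\delta\lambda-1+1/\gamma)\,x+d_t(x).
\end{equation}
Here $\delta\lambda-1+1/\gamma>\delta-1+e^{-\delta}>0$.

We first estimate $d_t(x)$ for large $t$. Let $u=\rho-x$, and let $\|\cdot\|$ denote the distance to the nearest integer. By Taylor's theorem,
\[
\frac{2t^3}{\delta^2}D(u,n)=\gamma^{\vartheta}\,\frac{t\,(n-ut)^2}{n}
\]
for some $\vartheta>0$ between $u/n$ and $1/t$. With $s=|n-ut|\ge\|ut\|$, the right-hand side is at least $ts^2/(ut+s)$. This expression increases with $s$, so it is at least $\|ut\|^2/(u+1/t)$. On the other hand, the integer $n$ nearest to $ut$ is admissible for large $t$, and for this $n$ we have $\vartheta\to0$ and $t/n\to1/u$. Consequently,
\begin{equation}\label{eq:asym}
\frac{2t^3}{\delta^2}\,d_t(x)=\frac{\|(\rho-x)t\|^2}{\rho-x}+o(1)\qquad\text{as }t\to\infty .
\end{equation}

Next we choose $t$. Let $\alpha=\rho-k>0$ and $t_0=1/(k+2\alpha)$. We have $(\rho-x)t_0=(\alpha+k-x)t_0$ and $1-(\rho-x)t_0=(\alpha+x)t_0$. Hence
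\[
E(x):=\frac{\|(\rho-x)t_0\|^2}{\rho-x}=\frac{(\alpha+\min\{x,k-x\})^2}{\alpha+k-x}\,t_0^2 .
\]
Both $E(0)$ and $E(k)$ are at most $\alpha t_0^2$. For $0<x<k$, using $k\le3$,
\[
E(x)\ge\frac{(\alpha+1)^2}{\alpha+2}\,t_0^2=\Big(\alpha+\frac1{\alpha+2}\Big)t_0^2 .
\]

There is a sequence of integers $i\to\infty$ with $\|i\rho\|\to0$. For irrational $\rho$ this is Dirichlet's approximation theorem, and for rational $\rho$ we take multiples of the denominator. Along $t=t_0+i$, the right-hand side of \eqref{eq:asym} tends to $E(x)$ for each $x$. So for all sufficiently large $t$ in this sequence,
\[
d_t(x)>\max\{d_t(0),d_t(k)\}\qquad\text{for }0<x<k .
\]
The other terms of \eqref{eq:c} are affine in $x$, which yields the displayed inequality of the lemma. Finally, $d_t(x)\to0$ by \eqref{eq:asym}, so \eqref{eq:c} gives $c(k)<c(0)$ for large $t$.
\end{proof}

Fix such a price. Let $n_0$ and $n_k$ be values of $x+y$ at which $c(0)$ and $c(k)$ are attained, and put
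\[
\sigma=\frac{c(0)-c(k)}{k}>0,\qquad \mu=\min_{0<x<k}\{c(x)-c(0)+\sigma x\}>0 .
\]
These are constants that depend only on $\gamma$, $R$, and $k$.

Take a family of $M$ subsets of size $k$ of a set of $q$ elements. We may assume that $k$ divides $q$ and that $M\ge q/k$, since otherwise there is no exact cover. We create one user per subset, and
\[
N=\frac qk\,n_k+\Big(M-\frac qk\Big)n_0\ \ge\ \max\{q,M\}
\]
channels. The first $q$ channels represent the elements, and each is strong exactly for the subsets containing it. All other channels are weak for every user. Put $P^*=Mc(0)-\sigma q-\pi N$.

\begin{lemma}\label{lem:cover}
If the family has an exact cover, there is an allocation of power $P^*$. If every subfamily of disjoint sets leaves at least $r$ elements uncovered, every allocation has power at least $P^*+r\min\{\sigma,\mu/2\}$.
\end{lemma}
\begin{proof}
Given an exact cover, allocate to each of its users the $k$ strong channels and $n_k-k$ weak ones, and to every other user $n_0$ weak channels. The power is $\frac qkc(k)+(M-\frac qk)c(0)-\pi N=P^*$.

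Now take any allocation. Let user $m$ hold $x_m$ strong channels, and let $f$ be the number of users with $0<x_m<k$. At most $N$ channels are used, so the power is at least
\[
\sum_mc(x_m)-\pi N\ \ge\ P^*+\sigma\Big(q-\sum_mx_m\Big)+\mu f .
\]
The users with $x_m=k$ correspond to disjoint sets. These leave at most $(q-\sum_mx_m)+2f$ elements uncovered, so this quantity is at least $r$, and the bound follows.
\end{proof}

For $k=2$, the optimum is thus at most $P^*$ exactly when the graph formed by the pairs has a perfect matching.

For $k=3$ we use the following result of Petrank \cite{Pe94}. There are constants $B$ and $\eta>0$ such that, for families of triples in which every element occurs at most $B$ times, it is NP-hard to distinguish families with an exact cover from those in which any disjoint triples leave at least $\eta q$ elements uncovered. For these families, $P^*\le Mc(0)\le Bc(0)q$. By Lemma~\ref{lem:cover}, the optimum is at most $P^*$ in the first case and at least $P^*+\eta q\min\{\sigma,\mu/2\}$ in the second. The relative gap is bounded below by a positive constant, which proves the theorem.

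\section{Proof of Theorem \ref{theo:three}}
\label{sec:appb}

Pick three levels of $\CG$, and scale them to $g<1<\gamma$. Let $p$ and $\rho$ refer to the levels $1$ and $\gamma$, and put $\delta=\ln\gamma$.

We reduce from 3-SAT with each variable occurring in exactly five clauses. There is a constant $\eta>0$ such that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\eta$ of the clauses \cite{Fe98}. Let the formula have $v$ variables and $w\ge v$ clauses.

Put $s_0=\delta\rho$, $s_1=\delta\max\{\rho-1,0\}<s_0$, and $\theta=\eta(s_0^2-s_1^2)/3$. For fixed $s$, the derivative of $n(e^{s/n}-1)$ with respect to $n$ is $-s^2/(2n^2)+O(n^{-3})$. By \eqref{eq:sat} and \eqref{eq:wf}, we can therefore fix an integer $L$ so large that $2^{R/L}\le1/g$ and
\begin{equation}\label{eq:saving}
\big|\,2L^2\,[p(x,y)-p(x,y+1)]-s_x^2\,\big|\le\theta
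\end{equation}
for $x\in\{0,1\}$ and $L\le y\le L+5$.

The instance has one user for each of the $2v$ literals, and three kinds of channels. Each variable has a super-channel, of gain $\gamma$ for its two literals. Each clause has a clause channel, of gain $1$ for the literals in the clause. Each user has $L$ private channels, of gain $1$ for that user. All remaining gains equal $g$. We call an allocation \emph{normal} if every channel goes to a user for which its gain exceeds $g$.

\begin{lemma}
Some optimal allocation is normal.
\end{lemma}
\begin{proof}
Given an allocation, replace the channel set of each user by its private channels together with those of its present channels that have gain above $g$. The new sets are disjoint, since a private channel has gain $g$ for all other users. A user holding all its private channels has water level at most $2^{R/L}\le1/g$, so it puts no power on channels of gain $g$. Its power with the new set thus equals its power with the union of the old and new sets, which is at most its old power. Finally, give each unallocated channel to a user for which its gain exceeds $g$. This does not increase the power.
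\end{proof}

In a normal allocation, declare a literal false if it holds its super-channel, and true otherwise. A normal allocation then amounts to a truth assignment and a choice of one literal in each clause. Without the clause channels the power would be
\[
P_0=v\,[p(0,L)+p(1,L)]\le2w\,p(0,L).
\]
Add the clause channels one at a time. By \eqref{eq:saving}, each saves $s_0^2/(2L^2)$ if it goes to a true literal and $s_1^2/(2L^2)$ if it goes to a false one, up to an error of $\theta/(2L^2)$.

If the formula is satisfiable, all clause channels can go to true literals, and the optimum is at most $P_0-w(s_0^2-\theta)/(2L^2)$. In the other case, at least $\eta w$ clause channels go to false literals in every normal allocation, and the optimum is at least $P_0-w(s_0^2-2\theta)/(2L^2)$. The two bounds differ by $w\theta/(2L^2)$. This is at least a constant fraction of $P_0$, which proves the theorem.

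\section{Proof of Theorem \ref{theo:scheme}}
\label{sec:appc}

We use randomized evaluation of Pfaffians for problems with exact weights, as in \cite{CaGaMa92}, and rounding of weights, as in \cite{PaYa00}. The $4\times4$ block below is a matchgate in the sense of Valiant \cite{Va02}.

We may assume $N\ge3$. Let $p_m$ be the power function of user $m$. Its normalized rate is at most $3$, and \eqref{eq:sat}, \eqref{eq:marginal}, and Lemma~\ref{lem:exchange} hold for it. As in Section~\ref{sec:tractable}, the task is to choose a \emph{state} $(x_m,y_m)$ for each user so as to minimize $\sum_mp_m(x_m,y_m)$. The constraints are that the users can be given disjoint sets of $x_m$ strong channels, and that $\sum_m(x_m+y_m)\le N$. Denote the optimum by $\mathrm{OPT}$.

\paragraph{Two guesses.}
Sort the pairs $(m,y)$, $2\le y\le N$, by non-increasing $p_m(0,y-1)-p_m(0,y)$, breaking ties by increasing $y$. By convexity, the pairs of each user appear in the order of $y$. A prefix of this list defines a vector $\bar y$, where $\bar y_m$ is one plus the number of pairs of user $m$ in the prefix.

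In an optimal solution, each user without strong channels has at least one weak channel. The further weak channels of these users are distributed optimally by taking their pairs in list order. Hence there are an optimal solution $(x^*,y^*)$ and a prefix such that $y^*_m=\bar y_m$ whenever $x^*_m=0$. By \eqref{eq:sat}, we may also assume $y^*_m=0$ whenever $x^*_m\ge3$. Let $U=\max_mp_m(x^*_m,y^*_m)\le\mathrm{OPT}$.

There are $O(MN)$ prefixes and $O(MN^2)$ possible values of $U$. We try all combinations and keep the best feasible allocation found. It suffices to analyze the correct combination.

\paragraph{The matrix.}
Write $\omega_m(x,y)=(x+y,\,p_m(x,y))$, and call the state $(x,y)$ \emph{cheap} if $\omega_m(x,y)\le(N,U)$ coordinatewise. Let $j_m$ be the least $j\ge3$ for which $(j,0)$ is cheap. A guess for which no such $j$ exists is discarded. For the correct guess, $j_m\le\max\{3,x^*_m\}$, because $p_m(3,0)=p_m(3,y)\le p_m(x,y)$ for $x\le3$.

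Put $\tau=\varepsilon U/(3N)$. With a weight $\omega=(n,c)$ we associate the Laurent monomial $\langle\omega\rangle=\xi^{n}\zeta^{\lceil c/\tau\rceil}$.

Construct a multigraph with one vertex per channel and vertices $s_0,s_1,\dots,s_N$ for each user $m$. The vertices $s_1,\dots,s_{j_m}$ of user $m$ are \emph{mandatory}, and all other vertices of the multigraph are \emph{optional}. Add one more optional vertex if this is needed to make the number of vertices even. There are two kinds of edges.
\begin{itemize}
\item A \emph{channel edge} joins each $s_j$, $j\ge1$, of user $m$ to each strong channel of $m$. Its weight is zero if $j\le j_m$, and $\omega_m(j,0)-\omega_m(j-1,0)$ otherwise.
\item An \emph{idle edge} of weight zero joins every two optional vertices.
\end{itemize}
Each edge $e$, of weight $\omega_e$, gets its own indeterminate $t_e$. Let $Y$ be the skew-symmetric matrix whose entry above the diagonal, for a pair of vertices, is the sum of $t_e\langle\omega_e\rangle$ over the edges joining them.

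For each user with $j_m=3$, define a skew-symmetric block $X=X^{(m)}$ on $s_0,s_1,s_2,s_3$. Let $y',y''$ be given by Lemma~\ref{lem:exchange} for $a=3$, $b=0$, and $y=\bar y_m$. They can be found by enumeration. Set
\begin{align*}
X_{01}=X_{02}&=\sum_{y:\ (2,y)\text{ cheap}}\langle\omega_m(2,y)-\omega_m(3,0)\rangle,\\
X_{13}=X_{23}&=\sum_{y:\ (1,y)\text{ cheap}}\langle\omega_m(1,y)-\omega_m(3,0)\rangle,\\
X_{03}&=\langle\omega_m(2,y')-\omega_m(3,0)\rangle,\\
X_{12}&=\langle\omega_m(0,\bar y_m)-\omega_m(2,y')\rangle,
\end{align*}
except that $X_{03}=X_{12}=0$ if $(0,\bar y_m)$ is not cheap. The repeated entries produce the cancellation
\begin{equation}\label{eq:pf}
\Pf X=X_{01}X_{23}-X_{02}X_{13}+X_{03}X_{12}=X_{03}X_{12}.
\end{equation}

Let $Z$ be $Y$ plus all these blocks. If $(0,\bar y_m)$ is cheap, then $p_m(2,y')\le2U$ by Lemma~\ref{lem:exchange}. Hence every weight that is used has second coordinate in $[-2U,2U]$, and all exponents in $Z$ are $O(N/\varepsilon)$ in absolute value.

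\paragraph{Terms of the Pfaffian.}
The monomials of $\Pf Z$ in the indeterminates $t_e$ correspond to matchings $F$ of the multigraph that cover all vertices outside the blocks. Let $W_m$ be the set of vertices of the block of user $m$ that $F$ leaves uncovered. The coefficient of $\prod_{e\in F}t_e$ is
\[
\pm\prod_{e\in F}\langle\omega_e\rangle\prod_{m:\,j_m=3}\Pf X^{(m)}[W_m],
\]
where $X^{(m)}[W_m]$ is the principal submatrix on $W_m$, and a Pfaffian of odd order is zero. By \eqref{eq:pf}, each factor has non-negative coefficients, so no further cancellation occurs.

A \emph{selection} consists of such a matching $F$ and one term from each factor $\Pf X^{(m)}[W_m]$. The weight of user $m$ in a selection is $\omega_m(j_m,0)$ plus the unrounded weights of its channel edges and of its chosen term.

\begin{lemma}\label{lem:selection}
In any selection, a user $m$ with $x_m$ channel edges has weight at least $\omega_m(x_m,y_m)$, coordinatewise, for some integer $y_m\ge0$. Moreover, there is a selection in which every user $m$ has weight exactly $\omega_m(x^*_m,y^*_m)$.
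\end{lemma}
\begin{proof}
First disregard the channel edges at the optional vertices of user $m$, and let $x$ be the number of its mandatory vertices covered by $F$. If $j_m>3$ or $W_m=\emptyset$, then $x=j_m$ and the weight is $\omega_m(x,0)$. Otherwise there are four cases.
\begin{itemize}
\item If $W_m=\{s_0,s_i\}$ for some $i$, then $x=2$ and the weight is $\omega_m(2,y)$ for some $y$.
\item If $W_m$ is $\{s_1,s_3\}$ or $\{s_2,s_3\}$, then $x=1$ and the weight is $\omega_m(1,y)$ for some $y$.
\item If $W_m=\{s_1,s_2\}$, then $x=1$. By Lemma~\ref{lem:exchange}, the weight is
\[
\omega_m(3,0)+\omega_m(0,\bar y_m)-\omega_m(2,y')\ \ge\ \omega_m(1,y'').
\]
\item If $W_m$ is the whole block, then $x=0$ and the weight is $\omega_m(0,\bar y_m)$ by \eqref{eq:pf}.
\end{itemize}
So far, the weight is at least $\omega_m(x,y)$ for some $y$ with $x+y\ge1$.

Let the disregarded edges be at $s_{l_1},\dots,s_{l_r}$, where $j_m<l_1<\dots<l_r$. Then $l_i-1\ge\max\{3,x+i-1\}$. By \eqref{eq:marginal}, the $i$th of these edges has weight at least $\omega_m(x+i,y)-\omega_m(x+i-1,y)$. Summing over $i$ proves the first statement.

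For the second statement, match the strong channels of the optimal solution as follows. If $x^*_m\ge3$, use $s_1,\dots,s_{x^*_m}$. This covers the mandatory vertices, the weights telescope, and we take $W_m=\emptyset$ if the user has a block. If $x^*_m=2$, use $s_2,s_3$, and take $W_m=\{s_0,s_1\}$ with the term for $y^*_m$. If $x^*_m=1$, use $s_1$, and take $W_m=\{s_2,s_3\}$ with the term for $y^*_m$. If $x^*_m=0$, let $W_m$ be the whole block. The vertices that are neither matched nor in a set $W_m$ are optional and even in number, so idle edges complete the selection.
\end{proof}

\paragraph{The algorithm.}
Among the monomials $\xi^n\zeta^d$ that occur in $\Pf Z$ and satisfy $n+\sum_mj_m\le N$, take one with the least $d$. By the first part of Lemma~\ref{lem:selection}, the channel edges of any selection producing it extend to a feasible allocation of power at most $\sum_mp_m(j_m,0)+\tau d$. A selection involves at most $N+2M\le3N$ non-zero weights, and each is rounded up by less than $\tau$. By the second part of the lemma, this power is therefore at most
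\[
\mathrm{OPT}+3N\tau\le(1+\varepsilon)\,\mathrm{OPT}.
\]

It remains to find such a selection. Substitute random integers for the $t_e$, clear the negative exponents, and compute $\Pf Z$ as a polynomial in $\xi$ and $\zeta$ by evaluation and interpolation. This takes time polynomial in $N/\varepsilon$. By the Schwartz--Zippel lemma \cite{Sc80}, a non-zero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/Q$ when its variables are drawn independently and uniformly from $\{1,\dots,Q\}$. A polynomially large $Q$ thus makes all our polynomially many zero tests correct with probability at least $2/3$. In particular, we find $n$ and $d$.

Next go through the edges, and permanently set $t_e=0$ whenever the coefficient of $\xi^n\zeta^d$ stays non-zero. Every monomial remaining in this coefficient contains all the edges that were kept. Hence these edges form the matching $F$ of a desired selection. Its channel edges fix the strong channels of all users, and the dynamic program of \cite{YuJoHoSu13} for $1$-MPCA finds the best numbers of further channels. This completes the proof.

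\end{document}
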